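# The complexity of finding the nearest passive system with fixed poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study three versions of passivity enforcement for a stable, controllable linear system with a fixed state matrix and a strictly passive feedthrough matrix. If only the output matrix is perturbed and distance is measured in the $\mathcal H_2$ norm, we approximate the globally nearest passive system by a deterministic algorithm. For a pole–residue model with $N$ poles it takes $N$ times a polynomial in the number of ports and in $\log(N\kappa/\varepsilon)$ operations of exact arithmetic, where $\varepsilon$ is the accuracy and $\kappa$ measures the scaling of the data. For a general state-space model with a given factor of the Gramian, one Hermitian eigendecomposition is needed in addition. We then show that two neighbouring problems are intractable in the positive real case. If the Hamiltonian eigenvalues must keep a prescribed distance from the imaginary axis, the problem is NP-hard when the number of ports is part of the input. If the input and output matrices are both perturbed, the Frobenius distance to passivity of a single-port system of order $n$ is NP-hard to approximate within a factor $2^n$.

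**Key words.** passivity enforcement, matrix nearness problem, Hamiltonian matrix, nearly linear time, barrier method, NP-hardness

**AMS subject classifications.** 65K05, 93B40, 93C05, 90C22, 68Q17

## 1. Introduction

### 1.1. Preliminaries

Let $\dot x=Ax+Bu$, $y=Cx+Du$ be a real system with $n$ states and transfer function $H(s)=D+C(sI-A)^{-1}B$. We assume throughout that the eigenvalues of $A$ have negative real part and that $(A,B)$ is controllable. *Passive* means either positive real, $H(\mathrm i\omega)+H(\mathrm i\omega)^*\succeq0$ for all real $\omega$, or bounded real, $\|H(\mathrm i\omega)\|\le1$ for all real $\omega$. Here $\|\cdot\|$ is the spectral norm.

Both properties can be written as $\Phi_C(\mathrm i\omega)\succeq0$, where
$$
\Phi_C(s)=R+C(sI-A)^{-1}B+B^*(-sI-A^*)^{-1}C^*. \tag{1.1}
$$
In the positive real case $R=D+D^\top$. In the bounded real case $R=\begin{pmatrix}I&D^\top\\ D&I\end{pmatrix}$, and $B$, $C$ are padded with zeros to $(B\;\;0)$ and $\binom0C$. We denote the order of $R$ by $m$ and assume $R\succ0$. A passive system is *strictly passive* if $\Phi_C(\mathrm i\omega)\succ0$ for all $\omega$.

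If $Q^\top Q$ is the controllability Gramian, a perturbation $\Delta C$ changes the transfer function by
$$
\|\Delta H\|_{\mathcal H_2}=\|\Delta C\,Q^\top\|_F. \tag{1.2}
$$
An important special case is a *pole–residue model*
$$
H(s)=D+\sum_{k=1}^N\frac{H_k}{s-p_k} \tag{1.3}
$$
with distinct poles, realized by the real form of $A=\operatorname{diag}(p_k)\otimes I$, $B=(1,\dots,1)^\top\otimes I$. Perturbing $C$ then means perturbing the residue matrices $H_k$. This is the usual setting in passive macromodeling [13].

### 1.2. Recap: the Hamiltonian matrix

The Hamiltonian matrix of the system is
$$
M=\begin{pmatrix}A&0\\0&-A^\top\end{pmatrix}-\begin{pmatrix}B\\-C^\top\end{pmatrix}R^{-1}\begin{pmatrix}C&B^\top\end{pmatrix}.
$$
The determinant formula for low-rank updates gives
$$
\det R\,\det(sI-M)=\det(sI-A)\det(sI+A^\top)\det\Phi_C(s). \tag{1.4}
$$
Hence the system is strictly passive exactly when $M$ has no imaginary eigenvalue. We say that it has *margin* $\delta$ if $|\operatorname{Re}\lambda|\ge\delta$ for every eigenvalue $\lambda$ of $M$.

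### 1.3. Objective

For a non-passive system we consider three problems, none of which changes $A$.

- **Problem I.** Minimize (1.2) over all $\Delta C$ that make the system passive.
- **Problem II.** Given $\delta>0$, minimize (1.2) over all $\Delta C$ that give the system margin $\delta$.
- **Problem III.** Minimize $(\|\Delta B\|_F^2+\|\Delta C\|_F^2)^{1/2}$ over all $\Delta B,\Delta C$ that make the system passive.

Grivet-Talocia [12] approached Problem I by moving the imaginary eigenvalues of $M$. Fazzi, Guglielmi & Lubich [8] developed an eigenvalue optimization method for general structured perturbations, with a low-rank variant intended for large systems. They replace passivity by a margin condition, so that their guiding example is Problem II. Their method is local, and each of its steps computes eigenvalues of $M$. Local methods that perturb all system matrices are given by Gillis & Sharma [9] and Cherifi, Gillis & Sharma [3].

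Problem I is a projection onto a closed convex set. It has a unique solution $C_*$, whose transfer function we denote by $H_*$, and the Kalman–Yakubovich–Popov lemma turns it into a semidefinite program [5, 13]. For fixed $m$, specialized interior-point methods need $O(n^3)$ operations per Newton step [10, 19]. Nicodemus, Voigt, Gugercin & Unger [16] use a factorized formulation whose gradient costs $O(n^2)$ for diagonal $A$, but which can have non-global local minima. These approaches work with $n\times n$ Lyapunov matrices, and we know of no earlier subquadratic bound for Problem I. Hardness results are known for feedback design, see Blondel & Tsitsiklis [1] and Liu [15], but we know of none for Problems II and III.

### 1.4. Results and outline of the approach

An *operation* is an exact arithmetic operation, a comparison, or an evaluation of a square root, exponential or logarithm. Let $h_0=\|H-D\|_{\mathcal H_2}>0$. We assume that numbers $\alpha>0$ and $\kappa\ge1$ are given with
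$$
\operatorname{Re}\lambda\le-\alpha,\quad |\lambda|\le\kappa\alpha\ \text{ for all eigenvalues $\lambda$ of }A,
\qquad \kappa^{-1}I\preceq\frac{\sqrt\alpha}{h_0}R\preceq\kappa I. \tag{1.5}
$$

**Theorem 1.1.** *Let the assumptions of Section 1.1 and (1.5) hold, let $0<\varepsilon<1$, and put $\Lambda=\log(2nm\kappa/\varepsilon)$. A deterministic algorithm computes a real output matrix for which the system is strictly passive and its transfer function $\widehat H$ satisfies $\|\widehat H-H_*\|_{\mathcal H_2}\le\varepsilon h_0$. It takes*

*(a) $O(Nm^7\Lambda^{13})$ operations for a pole–residue model (1.3);*

*(b) $O(n^3\Lambda+nm^7\Lambda^{13})$ operations for a general system with given $Q$.*

*The computed system has margin $\alpha e^{-c\Lambda}$, with an absolute constant $c$. For $\delta\le\alpha e^{-c\Lambda}$ it is therefore feasible for Problem II and optimal up to an additive error $\varepsilon h_0$.*

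For a fixed number of ports, the bound (a) equals the size of the input up to logarithmic factors. It does not depend on the separation of the poles or on the condition number of the Gramian, which can grow exponentially with $N$. The cubic term in (b) is the cost of a change of coordinates with a single Hermitian eigendecomposition.

**Theorem 1.2.** *Fix a rational $\delta>0$. For non-passive systems with rational data in the positive real case, with the number of ports part of the input, it is NP-hard to decide whether the squared optimal value of Problem II is at most a given rational number.*

**Theorem 1.3.** *In the positive real case it is NP-hard to approximate the optimal value of Problem III within a factor $2^n$. This holds for minimal non-passive systems with rational data, one input, one output and distinct real poles. It remains true if $D$ may be perturbed as well, with $|\Delta D|^2$ added under the square root.*

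Thus the margin formulation, unlike the problem it replaces, has no polynomial-time exact solution method unless P = NP. In our hard instances $\delta$ is comparable to the damping of the poles, which is consistent with the last statement of Theorem 1.1.

To prove Theorem 1.1 we choose coordinates in which (1.2) is the Frobenius norm and $A$ is an imaginary diagonal matrix plus a matrix of rank at most $m$. After a congruence, the passivity constraint depends on $C$ only through a Cauchy sum on the frequency axis. Two short recurrences approximate this sum, one running towards higher and one towards lower frequencies. Passivation thereby becomes a chain of small semidefinite problems in which only neighbours interact. We solve it by a barrier method that touches few links per step on average.

The bounds count exact operations. We have not optimized their exponents, and we make no claim about rounding errors or practical speed.

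### 1.5. Contents

Section 2 constructs the coordinates. Section 3 gives the barrier method, and Section 4 reduces passivation to a problem that this method solves. Section 5 completes the proof of Theorem 1.1. Sections 6 and 7, which can be read independently, prove Theorems 1.2 and 1.3.

## 2. Coordinates adapted to the $\mathcal H_2$ distance

### 2.1. Normalization and a priori bounds

We write $C^0$ for the given output matrix and $\mathcal S$ for the space of complex $m\times n$ matrices that vanish in the padded rows, if there are any. We allow $C\in\mathcal S$. This does not change $C_*$: in real coordinates $\Phi_{\overline C}(\mathrm i\omega)=\overline{\Phi_C(-\mathrm i\omega)}$, so the unique complex minimizer is real.

Rescaling time, and multiplying $R$ and $C^0$ by a common factor, we arrange that $\alpha=1$ and $\frac12\le h_0\le1$. We put
$$
\rho=\max(\rho_0,\,10nm\kappa/\varepsilon),
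$$
where $\rho_0$ is a sufficiently large absolute constant. Then $\log\rho=O(\Lambda)$. Constant factors will be absorbed into powers of $\rho$ without comment.

Replacing $(A,B,C)$ by $(Q^{-\top}AQ^\top,Q^{-\top}B,CQ^\top)$ gives
$$
A+A^*+BB^*=0, \tag{2.1}
$$
and (1.2) becomes $\|\Delta C\|_F$. Both properties are preserved by unitary changes of coordinates.

**Lemma 2.1.** *In coordinates with (2.1) we have $\|B\|_F^2\le2n\kappa$, $\|A\|\le2n\kappa$, and $\|(\mathrm i\omega I-A)^{-1}\|\le2n$ for all real $\omega$.*

*Proof.* Taking the trace in (2.1) gives the first bound. Let $X$ have Hermitian part $X_h\succeq0$ and spectral radius at most $\beta$. Its Schur form shows that
$$
\|X\|_F^2\le n\beta^2+2\|X_h\|_F^2\le n\beta^2+2(\operatorname{tr}X_h)^2\le3n^2\beta^2.
$$
Apply this to $-A$ with $\beta=\kappa$ and to $(\mathrm i\omega I-A)^{-1}$ with $\beta=1$. ∎

### 2.2. Diagonalizing the skew-Hermitian part

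By (2.1), the matrix $A+\frac12BB^*$ is skew-Hermitian. In case (a) its eigenbasis is a Clark basis [4], and it can be used without forming any dense matrix.

**Lemma 2.2.** *There are complex coordinates with (2.1) for which one can compute a real matrix $\widetilde\Omega=\operatorname{diag}(\widetilde\omega_kI_{n_k})_{k=1}^N$ with $n_k\le m$, a matrix $\widetilde B$, and $\widetilde C^0\in\mathcal S$ such that*
$$
\|A+\tfrac12BB^*-\mathrm i\widetilde\Omega\|+\|B-\widetilde B\|_F+\|C^0-\widetilde C^0\|_F\le\rho^{-20}. \tag{2.2}
$$
*Any $C\in\mathcal S$ with $\|C\|_F\le2$ can be transformed back to the original coordinates with an error at most $\rho^{-20}$ in the norm (1.2). The cost is $O(Nm^2\Lambda^3)$ in case (a). In case (b) we have $N=n$ and the cost is $O(n^3\Lambda+n^2m)$.*

*Proof.* In case (b) apply Jacobi rotations to $A+\frac12BB^*$. Keep a list of the off-diagonal entries of modulus at least a threshold $\tau$, and halve $\tau$ when the list is empty. A rotation costs $O(n)$ and lowers the squared off-diagonal norm by at least $2\tau^2$. Hence each of the $O(\Lambda)$ thresholds requires at most $2n^2$ rotations.

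In case (a) it suffices to treat scalar functions and then take Kronecker products with the identity. Let $d(s)=\prod_k(s-p_k)$, and let $\mathcal V$ be the span of the functions $1/(s-p_k)$, with the $\mathcal H_2$ norm. The scalar pair $(A,B)$ is similar to $(\mathrm i\Omega-\frac12bb^\top,b)$, with real $\Omega=\operatorname{diag}(\omega_k)$ and $b\ge0$. By controllability all $b_k$ are positive, and we may assume $\omega_1<\dots<\omega_N$. With $e(s)=\prod_k(s-\mathrm i\omega_k)$, comparison of characteristic polynomials gives
$$
\frac{d(s)}{e(s)}=1+\frac12\sum_k\frac{b_k^2}{s-\mathrm i\omega_k}. \tag{2.3}
$$
Let $\psi(\omega)=\sum_k\arg(\mathrm i\omega-p_k)$, which increases from $-N\pi/2$ to $N\pi/2$. The real part of (2.3) is $1$ on the imaginary axis, so
$$
\prod_k(\omega-\omega_k)=|d(\mathrm i\omega)|\cos\bigl(\psi(\omega)-N\pi/2\bigr).
$$
Comparing zeros, and taking residues in (2.3), we obtain
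$$
\psi(\omega_k)=\bigl(k-\tfrac{N+1}2\bigr)\pi,\qquad b_k^2=2/\psi'(\omega_k). \tag{2.4}
$$
The entries of $(sI-\mathrm i\Omega+\frac12bb^\top)^{-1}b$ are $f_k(s)=b_ke(s)/((s-\mathrm i\omega_k)d(s))$. They form an orthonormal basis of $\mathcal V$, and $f_k(\mathrm i\omega_l)=2\delta_{kl}/b_k$. The unitary coordinate map is therefore
$$
\mathcal Tf=\bigl(\tfrac12b_kf(\mathrm i\omega_k)\bigr)_{k=1}^N.
$$

By Lemma 2.1, $|\omega_k|\le\rho/5$. On $[-\rho,\rho]$ we have $(2\rho)^{-2}\le\psi'\le N$ and $|\psi''|\le2N$. Thus bisection in (2.4) yields $\widetilde\omega_k$ with $|\widetilde\omega_k-\omega_k|\le\rho^{-40}$ from $O(\Lambda)$ evaluations of $\psi$ to accuracy $\rho^{-43}$.

We evaluate $\psi$ by multipole expansions [11]. Cover the poles by two dyadic squares of side $O(\kappa)$ in the left half-plane. For a given $\omega$, repeatedly subdivide every square that contains poles and whose distance from $\mathrm i\omega$ is less than its diameter. Since $\operatorname{Re}p_k\le-1$, there are $O(\Lambda)$ levels, with $O(1)$ squares on each. For a pole $p$ in a final square with centre $c$,
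$$
\arg(\mathrm i\omega-p)=\arg(\mathrm i\omega-c)-\operatorname{Im}\sum_{j\ge1}\frac1j\Bigl(\frac{p-c}{\mathrm i\omega-c}\Bigr)^j,
$$
and the ratio has modulus at most $\frac12$. So $O(\Lambda)$ terms suffice. The power sums of $p-c$ for all occupied dyadic squares on these levels are computed once, in $O(N\Lambda^2)$ operations. Each evaluation then costs $O(\Lambda^2)$.

Define $\widetilde b_k$ and $\widetilde{\mathcal T}$ by using $\widetilde\omega_k$ in place of $\omega_k$. The bounds on $\psi'$ and $\psi''$ give $b_k=O(\rho)$ and $|\widetilde b_k-b_k|=O(\rho^{-36})$. By Lemma 2.1, every $f\in\mathcal V$ satisfies $|f|,|f'|\le\rho^3\|f\|_{\mathcal H_2}$ on the imaginary axis. Hence $\|\widetilde{\mathcal T}-\mathcal T\|\le\rho^{-30}$. Applying $\widetilde{\mathcal T}$ and $\widetilde{\mathcal T}^{-1}$ entrywise gives both transformations with the stated errors. It also gives $h_0$ accurately enough for the initial scaling.

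Finally, evaluating $\psi'(\omega)=\operatorname{Re}\sum_k(\mathrm i\omega-p_k)^{-1}$ at all $\widetilde\omega_l$, or applying $\widetilde{\mathcal T}^{\pm1}$, is a multiplication by a diagonally scaled Cauchy matrix or its inverse. This takes $O(N\log^2(2N))$ operations [17, Chapter 3]. ∎

## 3. A barrier method for chain-structured problems

Let $J=2^{\ell-1}\ge2$. For a sequence $z=(z_0,\dots,z_J)$ in $\mathbb R^p$ and an integer interval $v=[a,b]$ we write $z|_v=(z_a,z_b)$. We abbreviate the interval $[j-1,j]$ by $j$. The problem of this section is
$$
q_*=\min\Bigl\{q(z)=\sum_{j=1}^Jq_j(z|_j)\ :\ z_0=z_J=0,\ \ I+\mathcal X[z_j]\succeq0\text{ for all }j\Bigr\}. \tag{3.1}
$$
The $q_j$ are quadratic polynomials, and $\mathcal X$ is a linear map into the Hermitian $r\times r$ matrices with $\|\mathcal X[y]\|_F\le|y|$ and $r^2\le p$.

**Theorem 3.1.** *Let $0<\mu\le\frac12$, and suppose that $q(0)\le1/\mu$ and $q_j(u)\ge\mu|u|^2$ for all $j$ and $u\in\mathbb R^{2p}$. Then Algorithm 1 below computes a feasible $z$ with $q(z)\le q_*+\mu$ in $O(rJp^3\ell^4\log(rJ/\mu))$ operations.*

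Randomized nearly linear methods for programs of small treewidth are due to Dong, Lee & Ye [6] and Gu & Song [14]. We take from them the ideas of storing the iterate implicitly on a tree and of refreshing Hessians only when necessary. The stopping test is in the spirit of the $\ell_1$ interior-point method of [2]. We give a complete deterministic version, whose analysis rests on one potential function.

### 3.1. Two local inequalities

For $t\ge\mu$ let $\varphi_j(z|_j)=tq_j(z|_j)-\log\det(I+\mathcal X[z_j])$. For each $j$ we keep an *anchor* $\bar u_j$ in the domain of $\varphi_j$. Let $g_j$ be the gradient of $\varphi_j$ at the anchor and $\|\cdot\|_j$ the norm defined by its Hessian there.

**Lemma 3.2.** *Let $u=\bar u_j+\sigma$ with $\|\sigma\|_j\le\frac13$. Then $u$ lies in the domain of $\varphi_j$, and*
$$
\varphi_j(u)\le\varphi_j(\bar u_j)+g_j^\top\sigma+\tfrac34\|\sigma\|_j^2. \tag{3.2}
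$$
*If $u+h$ satisfies the $j$th semidefinite constraint, then*
$$
t\bigl(q_j(u+h)-q_j(u)\bigr)\ge g_j^\top h+\|h\|_j-4r. \tag{3.3}
$$

*Proof.* Let $\bar X$ be the constraint matrix at the anchor, and for $h=(h',h'')$ put $W(h)=\bar X^{-1/2}\mathcal X[h'']\bar X^{-1/2}$. Then $\|h\|_j^2=a^2+\|W(h)\|_F^2$, where $a=(t\,h^\top\nabla^2q_j\,h)^{1/2}$. The eigenvalues of $W(\sigma)$ lie in $[-\frac13,\frac13]$, where $-\log(1+x)\le-x+\frac34x^2$. This gives the first two claims.

The left side of (3.3) is at least $g_j^\top h+\operatorname{tr}W(h)-a/3+a^2/2$. Feasibility implies $W(h)\succeq-\frac43I$, hence $\operatorname{tr}W(h)\ge\|W(h)\|_F-\frac83r$. Since $a^2/2-a/3\ge a-\frac89$ and $a+\|W(h)\|_F\ge\|h\|_j$, (3.3) follows. ∎

### 3.2. Representation of the iterate

The dyadic subintervals of $[0,J]$ with integer endpoints form a binary tree with $\ell$ levels and leaves $j=1,\dots,J$. For a node $v$ put
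$$
\|y\|_v^2=\min\Bigl\{\sum_{j\subseteq v}\|h|_j\|_j^2\ :\ h|_v=y\Bigr\}.
$$
We call the minimizer $h$ *harmonic on $v$*. It is also harmonic on every node $w\subseteq v$, and we write $h|_w=E_{wv}y$. It is orthogonal on $v$ to all sequences that vanish at the endpoints of $v$. Hence, for any partition $\mathcal W$ of $v$ into nodes and any sequence $k$,
$$
\sum_{w\in\mathcal W}\langle E_{wv}y,k|_w\rangle_w=\langle y,k|_v\rangle_v. \tag{3.4}
$$
In particular $\|E_{wv}y\|_w\le\|y\|_v$. The norm at $v$ and the maps to its children are obtained from the norms at the children by one Schur complement, in $O(p^3)$ operations.

Each node stores a *pending update* $\pi_v\in\mathbb R^{2p}$. Put $\sigma_w=\sum_{v\supseteq w}E_{wv}\pi_v$. Between steps, the current iterate $z$ and the stored data satisfy
$$
z|_j=\bar u_j+\sigma_j\ \text{ for all leaves},\qquad
\|\pi_v\|_v\le\gamma:=\frac1{4\ell^2}\ \text{ for all nodes}. \tag{3.5}
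$$
Thus $\|\sigma_w\|_w\le1/(4\ell)$, and $z$ is strictly feasible. The potential is
$$
\Theta=\sum_j\bigl(\varphi_j(\bar u_j)+g_j^\top\sigma_j\bigr)+\sum_w\|\sigma_w\|_w^2-tq_*,
$$
where $w$ runs over all nodes. If every $\sigma_w$ is changed by $h|_w$, the linear part of the change of $\Theta$ is
$$
\lambda(h)=\sum_jg_j^\top h|_j+2\sum_w\langle\sigma_w,h|_w\rangle_w
=\sum_jg_j^\top h|_j+2\sum_v\ell_v\langle\pi_v,h|_v\rangle_v. \tag{3.6}
$$
Here $\ell_v$ is the number of levels of the subtree at $v$, and the second equality follows from (3.4).

A *hat* at an inner node $v$ is a sequence that vanishes outside the interior of $v$ and is harmonic on both children of $v$. It is determined by its value at the midpoint. Its norm is $(\sum_j\|h|_j\|_j^2)^{1/2}$. The *slope* of $v$ is the maximum of $\lambda$ over the hats at $v$ of norm one.

To compute slopes we store the linear forms
$$
\beta_j(y)=g_j^\top y+2\langle\pi_j,y\rangle_j,\qquad
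\beta_v(y)=\sum_{w\text{ child of }v}\beta_w(E_{wv}y)+2\ell_v\langle\pi_v,y\rangle_v.
$$
By (3.6), a hat at $v$ has $\lambda(h)=\sum_{w\text{ child of }v}\beta_w(h|_w)$. The slope of $v$ therefore depends only on data strictly below $v$. The slope and a maximizing hat are found in $O(p^3)$ operations.

**Lemma 3.3.** *If (3.5) holds and no slope exceeds $1/(2\ell)$, then $t(q(z)-q_*)\le4rJ$.*

*Proof.* Let $z+h$ solve (3.1), and put $S=\sum_j\|h|_j\|_j$. Let $h^{(i)}$ be harmonic on the nodes of depth $i$ and equal to $h$ at their endpoints. Then $h^{(0)}=0$ and $h^{(\ell-1)}=h$.

The difference $h^{(i+1)}-h^{(i)}$ is a sum of hats, one at each node $v$ of depth $i$. This hat is orthogonal to $h^{(i)}$. Its squared norm is therefore at most
$$
\sum_{j\subseteq v}\|h^{(i+1)}|_j\|_j^2\le\sum_{j\subseteq v}\|h|_j\|_j^2\le\Bigl(\sum_{j\subseteq v}\|h|_j\|_j\Bigr)^2.
$$
Summation over nodes and levels gives $|\lambda(h)|\le S/2$. Likewise $\|h|_w\|_w\le\sum_{j\subseteq w}\|h|_j\|_j$, so the sum containing $\sigma_w$ in (3.6), with its factor $2$, has modulus at most $S/2$. Hence $\sum_jg_j^\top h|_j\ge-S$. Summing (3.3) over $j$ completes the proof. ∎

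### 3.3. The algorithm and its cost

To *flush* an inner node $v$, we add $E_{wv}\pi_v$ to $\pi_w$ for both children $w$ and set $\pi_v=0$. To flush a leaf, we add $\pi_j$ to its anchor and set $\pi_j=0$.

**Algorithm 1.** Start with $t=\mu$ and with all anchors and pending updates equal to zero.

1. While some inner node $v$ has slope greater than $1/(2\ell)$:
   - (i) Take the hat $h$ at $v$ of norm $\gamma$ that minimizes $\lambda$. Add $h|_w$ to $\pi_w$ for both children $w$ of $v$.
   - (ii) Flush the root. Proceeding downwards, flush each child $w$ of a flushed node for which $w\supseteq v$ or $\|\pi_w\|_w>\gamma$.
   - (iii) Proceeding upwards, recompute the stored gradients, norms, maps, forms and slopes at the flushed nodes and their children.
2. Flush all nodes from the root downwards. If $t\ge4rJ/\mu$, return $z$. Otherwise double $t$, recompute all stored data, and go to 1.

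*Proof of Theorem 3.1.* Step (i) changes $z$ by $h$ and every $\sigma_w$ by $h|_w$. By (3.4) it changes $\Theta$ by at most
$$
-\frac{\gamma}{2\ell}+\ell\gamma^2=-\frac1{16\ell^3}.
$$
Afterwards $\|\sigma_w\|_w\le(\ell+1)\gamma\le\frac13$ for all $w$.

When a node $w$ is flushed, its proper ancestors have no pending updates, so $\sigma_w=\pi_w$. The flush makes $\sigma_w$ zero and changes neither $z$ nor any other $\sigma_{w'}$. It lowers $\Theta$ by $\|\pi_w\|_w^2$ at an inner node and, by (3.2), by at least $\frac14\|\pi_w\|_w^2$ at a leaf.

Step (iii) changes neither $z$ nor $\Theta$. Indeed, flushed nodes have $\pi_w=\sigma_w=0$, and no anchor below an unflushed node has moved. Every modified pending update has been flushed or compared with $\gamma$, so (3.5) holds again. Slopes change only at flushed nodes, and we keep the nodes of large slope in a linked list. The work is thus $O(p^3)$ per flush.

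Initially $\Theta\le1$. By Lemma 3.3, each of the $O(\log(rJ/\mu))$ doublings of $t$ raises $\Theta$ by at most $4rJ$. By (3.2), and since $t\ge\mu$ and $q_*\le1/\mu$,
$$
\Theta\ge-1+\sum_j\bigl(\mu^2|z_j|^2-r\log(1+|z_j|)\bigr)\ge-1-rJ\log(2r/\mu).
$$
The total decrease $\Delta$ of the potential is therefore $O(rJ\log(rJ/\mu))$.

There are at most $16\ell^3\Delta$ steps (i), each followed by at most $\ell$ flushes of nodes $w\supseteq v$. All other flushes in (ii) number at most $4\Delta/\gamma^2=64\ell^4\Delta$. Step 2 adds $O(J)$ flushes for each value of $t$. This proves the cost bound, and Lemma 3.3 gives the accuracy. ∎

## 4. Passivation as a chain along the frequency axis

In this section $A=\mathrm i\Omega-\frac12BB^*$ holds exactly, with real $\Omega=\operatorname{diag}(\omega_kI_{n_k})_{k=1}^N$ and $n_k\le m$. We partition $B$ into block rows $B_k$ and $C$ into block columns $C_k$. For some $\rho\ge\rho_0$ we assume
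$$
n,\ m,\ \|\Omega\|,\ \|B\|_F^2,\ \|R\|,\ \|R^{-1}\|,\ \sup_{\omega\in\mathbb R}\|(\mathrm i\omega I-A)^{-1}\|\le\rho,
\qquad \|C^0\|_F\le2. \tag{4.1}
$$
Since $C=0$ is passive, $\|C_*\|_F\le2$ and $d_*:=\|C_*-C^0\|_F\le2$.

**Theorem 4.1.** *Under (4.1), one can compute in $O(Nm^7\log^{13}\rho)$ operations a matrix $C\in\mathcal S$ with*
$$
\|C-C^0\|_F^2\le d_*^2+\rho^{-5},\qquad \Phi_C(\mathrm i\omega)\succeq-\rho^{-5}I\quad\text{for all real }\omega.
$$

The estimates in the next two subsections hold for all $C$ with $\|C\|_F\le5$.

### 4.1. A congruence and its local approximation

For real $\omega$ different from all $\omega_k$, put $G(\omega)=(\mathrm i\omega I-\mathrm i\Omega)^{-1}B$ and
$$
Y=CG=\sum_k\frac{C_kB_k}{\mathrm i(\omega-\omega_k)},\qquad
F=I+\tfrac12B^*G=I+\frac12\sum_k\frac{B_k^*B_k}{\mathrm i(\omega-\omega_k)}.
$$
The matrix $F-I$ is skew-Hermitian, so $\|F^{-1}\|\le1$. From $(\mathrm i\omega I-A)G=BF$ we get
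$$
\Psi_C(\omega):=F^*\Phi_C(\mathrm i\omega)F=F^*RF+F^*Y+Y^*F. \tag{4.2}
$$
Thus $\Psi_C\succeq-\eta I$ with $\eta\ge0$ implies $\Phi_C\succeq-\eta I$.

Remove from $[-\rho^3,\rho^3]$ all points at distance less than $\rho^{-10}$ from some $\omega_k$. Divide the rest into closed intervals, called *cells*, each no longer than its distance from the set $\{\omega_k\}$. Doubling the lengths away from each $\omega_k$ achieves this with $O(N\log\rho)$ cells.

Consider a cell $[a,b]$ and the complex disc of radius $b-a$ about its midpoint. The disc has distance at least $\frac12\rho^{-10}$ from every $\omega_k$. On it we have $\|Y\|\le\rho^{11}$ and $\|F\|\le2\rho^{11}$, so the analytic continuation of $\Psi_C$ is bounded by $\rho^{24}$.

Put $d=\lceil40\log_2\rho\rceil$ and $\omega(\vartheta)=\frac{a+b}2+\frac{b-a}2\cos\vartheta$. By Cauchy's estimates, the Taylor polynomial of degree $d$ at the midpoint gives a Hermitian trigonometric polynomial $\Pi_C$ of degree at most $d$ with
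$$
\|\Psi_C(\omega(\vartheta))-\Pi_C(\vartheta)\|\le\rho^{-16}\quad\text{for all real }\vartheta. \tag{4.3}
$$
Let $V(\vartheta)$ be the block column with blocks $I_m,e^{\mathrm i\vartheta}I_m,\dots,e^{\mathrm id\vartheta}I_m$. By the matrix Fejér–Riesz theorem [18], every positive semidefinite $m\times m$ trigonometric polynomial of degree at most $d$ equals $V^*XV$ for some $X\succeq0$. The trace of $X$ is then the mean of the trace of the polynomial.

### 4.2. Recurrences for the Cauchy sums

We use sums of exponentials, as Yarvin & Rokhlin [20] do for potentials on a line.

**Lemma 4.2.** *There are $O(\log^2\rho)$ explicit pairs of positive numbers $w_l,t_l$ such that $\sum_lw_l\le2\rho^{11}$ and*
$$
\Bigl|\frac1x-\sum_lw_le^{-t_lx}\Bigr|\le\rho^{-30}\quad\text{for all }x\ge\rho^{-10}.
$$

*Proof.* In $1/x=\int_0^\infty e^{-tx}dt$ retain $O(\log\rho)$ consecutive intervals $[a,2a]$, starting at $\rho^{-31}$ and ending in $[\rho^{11},2\rho^{11}]$. The error is at most $\rho^{-31}+\rho^{10}e^{-\rho}$. On each interval use Fejér's quadrature rule with $d'$ nodes, which has positive weights and is exact for degrees below $d'$. As $|e^{-tx}|\le1$ on the disc $|t-3a/2|\le3a/2$, Taylor approximation bounds the quadrature error by $3^{1-d'}a$. Hence $d'=O(\log\rho)$ suffices. ∎

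List the cells and the points $\omega_k$, with repetitions, from left to right as *stages* $[a_j,b_j]$, $j=1,\dots,J-1$. Append idle stages at $\rho^3$ so that $J$ is a power of two. Then $J=O(N\log\rho)$ and $J\le\rho^2$. Put $a_0=a_1$ and $b_J=b_{J-1}$. Let $Z_j=C_kB_k$ if stage $j$ is the point $\omega_k$, and $Z_j=0$ otherwise.

Consider the recurrences
$$
P^+_{j,l}=e^{-t_l(a_j-a_{j-1})}P^+_{j-1,l}+Z_j,\qquad
P^-_{j,l}=e^{-t_l(b_{j+1}-b_j)}P^-_{j+1,l}+Z_j, \tag{4.4}
$$
with $P^+_{0,l}=P^-_{J,l}=0$. For $\omega$ in the cell of stage $j$ define
$$
\widetilde Y_j(\omega)=-\mathrm i\sum_lw_l\bigl(e^{-t_l(\omega-a_j)}P^+_{j,l}-e^{-t_l(b_j-\omega)}P^-_{j,l}\bigr).
$$
If (4.4) holds exactly, Lemma 4.2 and $\sum_j\|Z_j\|_F\le5\sqrt\rho$ give $\|\widetilde Y_j-Y\|\le5\sqrt\rho\,\rho^{-30}$. Suppose now that each equation in (4.4) has a residual of Frobenius norm at most $3\rho^{-43}$. All exponential factors are at most one, so each $P^\pm_{j,l}$ changes by at most $3\rho^{-41}$. Hence we still have $\|\widetilde Y_j-Y\|\le\rho^{-29}$.

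Running the recurrences once with $\frac12B_k^*B_k$ in place of $C_kB_k$ gives a known approximation $\widetilde F_j$ with $\|\widetilde F_j-F\|\le\rho^{-29}$. Let $\widetilde\Psi_j$ be the right side of (4.2) formed with $\widetilde F_j$ and $\widetilde Y_j$. It is a real-affine function of the matrices $P^\pm_{j,l}$ of stage $j$ alone. Under the above bound on the residuals,
$$
\|\widetilde\Psi_j(\omega)-\Psi_C(\omega)\|\le\rho^{-16}\quad\text{on the cell of stage }j. \tag{4.5}
$$

### 4.3. Proof of Theorem 4.1

The unknown $z_j$ consists of the matrices $P^\pm_{j,l}$, a Hermitian matrix $X_j-I$ of order $r=m(d+1)$, and the free entries of $C_k$ if stage $j$ is $\omega_k$. We pad these to a common real dimension $p=O(m^2\log^2\rho)$. Let $\vartheta_\nu=2\pi\nu/(2d+1)$ for $\nu=0,\dots,2d$, and let $\omega_{j\nu}=\omega(\vartheta_\nu)$ be the corresponding points of the cell of stage $j$. With $\mu=\rho^{-100}$ we minimize
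$$
\begin{aligned}
q(z)={}&\|C-C^0\|_F^2+\rho^{86}\sum\|\text{residual in (4.4)}\|_F^2\\
&+\rho^{14}\sum_{\text{cells }j}\sum_\nu\|\widetilde\Psi_j(\omega_{j\nu})-V(\vartheta_\nu)^*X_jV(\vartheta_\nu)\|_F^2
+\mu\sum_{j=1}^J\bigl(|z_{j-1}|^2+|z_j|^2\bigr)
\end{aligned}
$$
subject to $X_j\succeq0$. Each square involves at most two consecutive stages, so the problem has the form (3.1). Each $q_j$ can be assembled in $O(p^3)$ operations. The third sum has at most $\rho^3$ terms, whence $q(0)\le\rho^{67}$. Theorem 3.1 applies, at the cost $O(Nm^7\log^{13}\rho)$.

*An upper bound for $q_*$.* Take $C=C_*$ and solve (4.4) exactly. On each cell $\Pi_{C_*}+\rho^{-16}I\succeq0$ by (4.3). It therefore equals $V^*X_jV$ with $X_j\succeq0$ and $\operatorname{tr}X_j\le2\rho^{25}$. Take $X_j=I$ at the other stages and zero for the padding. By (4.3) and (4.5), each matrix in the third sum has spectral norm at most $3\rho^{-16}$. Moreover $|z|^2=O(\rho^{52})$. Hence $q_*\le d_*^2+\rho^{-7}$, and the computed point satisfies
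$$
q(z)\le d_*^2+\rho^{-5}\le5.
$$
This proves the first assertion and shows that $\|C\|_F\le5$.

*Approximate passivity on the cells.* Since $q(z)\le5$, the residuals in (4.4) are at most $3\rho^{-43}$, so (4.5) holds. The matrices in the third sum have norm at most $3\rho^{-7}$. Thus $\|\Pi_C-V^*X_jV\|\le4\rho^{-7}$ at the points $\vartheta_\nu$. The cardinal functions of trigonometric interpolation at these points are bounded by one, so this difference is at most $4(2d+1)\rho^{-7}$ for all $\vartheta$. With (4.3) and (4.2) we obtain $\Phi_C\succeq-\rho^{-6}I$ on every cell.

*The remaining frequencies.* Every point of $[-\rho^3,\rho^3]$ lies within $2N\rho^{-10}\le2\rho^{-9}$ of a cell. By (4.1), $\omega\mapsto\Phi_C(\mathrm i\omega)$ has Lipschitz constant at most $10\rho^{5/2}\le\rho^3$. Hence $\Phi_C\succeq-3\rho^{-6}I$ on this interval. For $|\omega|\ge\rho^3$, the bound $\|A\|\le2\rho$ gives $\|\Phi_C-R\|\le20\rho^{-5/2}\le\rho^{-1}$, so $\Phi_C\succeq0$ there. ∎

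## 5. An algorithm to solve Problem I

*Proof of Theorem 1.1.* We use the normalization of Section 2 and the coordinates of Lemma 2.2. Now $d_*=\|C_*-C^0\|_F\le1$ and $\|C_*\|_F\le1$. Put $\widetilde A=\mathrm i\widetilde\Omega-\frac12\widetilde B\widetilde B^*$, and let $\widetilde\Phi_C$ be (1.1) formed with $\widetilde A,\widetilde B$.

By (2.2), $\|\widetilde A-A\|\le\rho^{-19}$. Lemma 2.1 and the resolvent identity show that the computed data satisfy (4.1), and that
$$
\|\widetilde\Phi_C(\mathrm i\omega)-\Phi_C(\mathrm i\omega)\|\le\rho^{-16}\quad\text{for }\|C\|_F\le5. \tag{5.1}
$$
Apply Theorem 4.1 to the computed data, with $\rho^4$ in place of $\rho$, and call the result $C$.

We use the identity $\Phi_{\theta C}=\theta\Phi_C+(1-\theta)R$ together with $R\succeq\rho^{-1}I$. By (5.1), the matrix $C_*/(1+\rho^{-15})$ is passive for the computed data. Hence $\|C-C^0\|_F^2\le d_*^2+O(\rho^{-15})$. Likewise $C'=C/(1+2\rho^{-15})$ is passive for the true data. As $C_*$ is the projection of $C^0$ onto a convex set containing $C'$,
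$$
\|C'-C_*\|_F^2\le\|C'-C^0\|_F^2-d_*^2=O(\rho^{-15}).
$$
The matrix $(1-\rho^{-1})C'$ thus lies within $2/\rho$ of $C_*$, and it satisfies $\Phi\succeq\rho^{-2}I$ on the imaginary axis.

Transform it back by Lemma 2.2. The result has $\Phi\succeq\frac12\rho^{-2}I$, and its distance from the optimum is at most $3/\rho\le\varepsilon h_0$. Its complex conjugate in real coordinates has the same two properties, and hence so does its real part $\widehat C$. This is the output. The operation counts follow from Lemma 2.2 and Theorem 4.1.

For $|\operatorname{Re}s|\le\rho^{-5}$, Lemma 2.1 and the resolvent identity give
$$
\|\Phi_{\widehat C}(s)-\Phi_{\widehat C}(\mathrm i\operatorname{Im}s)\|\le4\rho^{-5/2}<\tfrac12\rho^{-2}.
$$
So $\Phi_{\widehat C}(s)$ is invertible in this strip, and (1.4) shows that the normalized system has margin $\rho^{-5}$. Finally, every system feasible for Problem II is passive. Its optimal value is therefore at least that of Problem I, which gives the last assertion. ∎

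## 6. Problem II: a prescribed margin for the Hamiltonian eigenvalues

We reduce from 3-SAT. Consider a formula with $\nu$ variables and three literals in each clause. For $x\in\mathbb R^\nu$ give the literals of the $j$th variable the values $x_j$ and $1-x_j$, and let $s_c(x)$ be the sum of the values of the literals in clause $c$.

The reduction encodes each variable and each clause in two Hamiltonian eigenvalues close to the line $\operatorname{Re}s=-1$. One port controls these eigenvalues. The other ports serve only to shape the Gramian.

### 6.1. Encoding the formula by quadratic polynomials

Let $K$ be the number of variables plus the number of clauses. To $w=(U_k,V_k)_{k=1}^K\in\mathbb C^{2K}\cong\mathbb R^{4K}$ we associate the polynomials $z^2+U_kz+V_k$. Define the real-affine map $w(x)$ by
$$
(U_k,V_k)=(2\mathrm ix_j,\,-x_j)\ \text{ for variable }j,\qquad
(U_k,V_k)=(0,\,s_c(x)-1)\ \text{ for clause }c.
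$$

**Lemma 6.1.** *If $x\in\{0,1\}^\nu$ satisfies the formula, all roots associated with $w(x)$ lie on the imaginary axis. Conversely, if $|w-w(x)|\le10^{-3}$ for some $x\in\mathbb R^\nu$ and all roots associated with $w$ have real part at most $\frac15$, the formula is satisfiable.*

*Proof.* The roots for $w(x)$ are $-\mathrm ix_j\pm\sqrt{x_j-x_j^2}$ and $\pm\sqrt{1-s_c(x)}$. This gives the first claim.

If $\frac15\le x_j\le\frac45$, one of these roots has real part at least $\frac25$ and modulus at most one. There the polynomial belonging to $w$ has modulus at most $2\cdot10^{-3}$, so it has a root within distance $\frac1{20}$, a contradiction. Round each $x_j$ to the nearer of $0$ and $1$. A false clause would have $s_c(x)<\frac35$. Its root $-U_k/2+\sqrt{U_k^2/4-V_k}$ would then have real part greater than $\frac12$, again a contradiction. ∎

Let $w^0=w(0)$, let $\Pi$ be the orthogonal projector in $\mathbb R^{4K}$ onto $\{w(x)-w^0:x\in\mathbb R^\nu\}$, and put
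$$
\Gamma=2000K,\qquad \mathcal G=\Gamma^2(I-\Pi)+\Gamma^{-2}\Pi,\qquad
\chi(w)=(w-w^0)^\top\mathcal G(w-w^0).
$$
Then $\chi(w(x))\le\frac12$ for $x\in\{0,1\}^\nu$. If $\chi(w)\le2$, then $|w-w(x)|\le10^{-3}$ for some real $x$.

### 6.2. A system with one port

For the rest of this section, the constants in $O(\cdot)$ are bounded by fixed polynomials in $K$. Let $1/\eta$ be an integer given by a sufficiently large polynomial in $K$. Put $\theta=\eta^4$ and $p_k=-1+\mathrm i\eta k$. For real $t$ define
$$
g(s)=\frac{t-3/4}{s+2}+\sum_{k=1}^K\bigl(g_k(s)+\overline{g_k(\bar s)}\bigr),\qquad
g_k(s)=\tfrac23\mathrm i\eta k\Bigl(\frac{\theta U_k}{s-p_k}+\frac{\theta^2V_k}{(s-p_k)^2}\Bigr).
$$
The real forms of Jordan blocks with eigenvalue $p_k$ and off-diagonal entry $\theta$ give a realization $g(s)=c(sI-A)^{-1}b$ of order $n=4K+1$, with
$$
A=\operatorname{diag}(-2,A_1),\quad \|A_1+I\|=O(\eta),\quad
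b=\binom1{b_1},\quad |b_1|=O(1),\quad c=(t-\tfrac34,\ \eta\theta w^\top).
$$
Here $A$ and $b$ are rational and independent of $(t,w)$, and $(t,w)$ parametrizes all real rows $c$. Let $M_1$ be the Hamiltonian matrix of $(A,b,c,\frac12)$, and put $\phi(s)=1+g(s)+g(-s)$. For real $s\ne\pm2$,
$$
\phi(s)=\frac{1-s^2+4t}{4-s^2}+O(\theta|w|). \tag{6.1}
$$

**Lemma 6.2.** *Let $|t|\le\eta^2$ and $\chi(w)\le2$. For each $k$, the two roots $z_1,z_2$ of $z^2+U_kz+V_k$ can be matched with two eigenvalues $p_k+\theta z_1'$, $p_k+\theta z_2'$ of $M_1$, counted with multiplicity, such that $|z_j'-z_j|\le0.03$.*

*Proof.* We have $|w|=O(1)$. At $s=p_k+\theta z$ with $z=O(1)$, the fraction in (6.1) equals $\frac23\mathrm i\eta k(1+O(\eta))$. All remaining terms of $\phi$ other than $g_k(s)$ are $O(\theta)$. Hence
$$
\frac{z^2\phi(p_k+\theta z)}{\frac23\mathrm i\eta k}=z^2+U_kz+V_k+O(\eta).
$$
The left side is holomorphic for these $z$, and by (1.4) its zeros give eigenvalues of $M_1$. Apply Rouché's theorem on each component of the union of the discs of radius $0.01$ about $z_1$ and $z_2$. On its boundary the quadratic has modulus at least $10^{-4}$. ∎

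### 6.3. Proof of Theorem 1.2

*Construction.* Put $G=\operatorname{diag}(1,\theta^{-2}\mathcal G)\succeq I$. For our small $\eta$,
$$
-(AG+GA^\top)\succeq\operatorname{diag}(4,\theta^{-2}\Gamma^{-2}I)\succ bb^\top.
$$
We can compute in polynomial time a rational matrix $W$ with $AG+GA^\top+bb^\top+WW^\top=0$. To do so, take an $LDL^\top$ factorization, write each pivot $u/v$ as $uv/v^2$, and split $uv$ into squares by its binary expansion.

With $B=(b\;\;W)$ the Gramian is $G$, so the pair $(A,B)$ is controllable. Let $D=\frac12\operatorname{diag}(1,\tau I)$. Let $C^0$ have the first row $c$ with $(t,w)=(-1,w^0)$, and zeros elsewhere. This system is not passive, since $\phi(0)<0$ by (6.1).

If the first row of $C$ has the parameters $(t,w)$, its squared distance (1.2) from $C^0$ is at least
$$
(1+t)^2+\eta^2\chi(w), \tag{6.2}
$$
with equality when the other rows vanish. If the squared distance is at most $2$, then $\|C-C^0\|_F\le2$ and $\|M-M_1\|\le(\|W\|+2)^2/\tau$. By Elsner's theorem [7], the Hausdorff distance between the two spectra is at most
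$$
(\|M\|+\|M_1\|)^{1-1/(2n)}\|M-M_1\|^{1/(2n)}.
$$
We choose an integer $\tau$ with polynomially many digits that makes this at most $0.01\,\theta$ for all such $C$.

We claim that margin $\delta_0=1-\theta/10$ is attainable at squared distance at most $1+\eta^2$ if and only if the formula is satisfiable.

*Satisfiable formulas.* For a satisfying assignment $x$ take $t=\eta^3$, $w=w(x)$, and zero for the other rows. Then (6.2) is at most $1+\eta^2$. Lemmas 6.1 and 6.2, together with conjugation, give $4K$ non-real eigenvalues of $M_1$ with real part at most $-1+0.03\,\theta$. By (6.1), $\phi(-1)>0>\phi(-3/2)$, so there is one more eigenvalue in $(-3/2,-1)$. These eigenvalues and their negatives exhaust the spectrum of $M_1$. Hence the system has margin $\delta_0$.

*The converse.* Let $C$ have margin $\delta_0$ and squared distance at most $1+\eta^2$. Then the eigenvalues of $M_1$ satisfy $|\operatorname{Re}s|\ge1-0.11\,\theta$. Thus $\phi$ has neither zeros nor poles on the imaginary axis or on $[0,1-\theta]$. Since $\phi(\infty)=1$, we get $\phi(1-\theta)>0$.

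By (6.2), $|w|=O(1/\eta)$, so (6.1) yields $t\ge-O(\eta^3)$. Using (6.2) once more, we find $|t|\le\eta^2$ and $\chi(w)\le2$. By Lemma 6.2, all roots associated with $w$ have real part at most $0.14$. Lemma 6.1 shows that the formula is satisfiable.

Finally, multiplying $A$ and $C$ by $\delta/\delta_0$ multiplies the Hamiltonian eigenvalues and all squared distances by this rational factor. This gives the theorem for the prescribed $\delta$. ∎

## 7. Problem III: perturbing the input and output matrices

Here widely separated real poles turn passivity into sign conditions on the residues, which are bilinear in $B$ and $C$. We keep the notation for 3-SAT from Section 6.

### 7.1. Encoding the formula by sign conditions

List, as $(f_k(x),g_k(y))$ for $k=1,\dots,K$, the following pairs of affine functions of $x,y\in\mathbb R^\nu$:
$$
(x_j-1,\ y_j)\ \text{ and }\ (x_j,\ y_j-1)\ \text{ for each variable},\qquad
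(s_c(x)-1,\ 1)\ \text{ for each clause}.
$$
If $x=y$ is a satisfying assignment, then $f_k(x)g_k(y)\ge0$ for all $k$.

**Lemma 7.1.** *Suppose that for some real $x,y$ no pair has one member greater than $\frac15$ and the other less than $-\frac15$. Then the formula is satisfiable.*

*Proof.* If $\frac15<x_j<\frac45$, the two pairs of this variable force both $y_j\le\frac15$ and $y_j\ge\frac45$. So every literal has value at most $\frac15$ or at least $\frac45$. Each clause has $s_c(x)\ge\frac45$ and hence contains a literal of the second kind. Rounding $x$ gives a satisfying assignment. ∎

### 7.2. Proof of Theorem 1.3

*Construction.* Let $\mathbf 1$ denote a vector of ones, and write $f(x)=f^0+E_1(x-\frac12\mathbf 1)$ and $g(y)=g^0+E_2(y-\frac12\mathbf 1)$. Put $n=2\nu+K$ and $L=20\nu2^n$. With block sizes $\nu,\nu,K$ define
$$
V=\begin{pmatrix}I&0&0\\0&I&LE_2^\top\\0&0&I\end{pmatrix}
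\begin{pmatrix}I&0&0\\0&I&0\\-LE_1&0&I\end{pmatrix}.
$$
The last block rows of $V^{-1}$ and $V^\top$ are $(LE_1,0,I)$ and $(0,LE_2,I)$, respectively. Choose an integer $\Gamma\ge\|V\|+\|V^{-1}\|$ with polynomially many digits, and put $\tau=1200n\Gamma^2$ and $a_k=\tau^{-k}$ for $k=1,\dots,n$. The given system is
$$
A=-V\operatorname{diag}(a_k)V^{-1},\qquad
B=V\binom{\Gamma\mathbf 1}{f^0},\qquad
C^\top=V^{-\top}\binom{\Gamma\mathbf 1}{g^0},\qquad D=1.
$$
It can be computed in polynomial time. It is minimal because no entry of $f^0$ or $g^0$ vanishes.

Consider a perturbation of norm at most one, and put $\beta=V^{-1}(B+\Delta B)$ and $\gamma=V^\top(C+\Delta C)^\top$. The perturbed transfer function is
$$
H(s)=1+\Delta D+\sum_{k=1}^n\frac{\beta_k\gamma_k}{s+a_k}.
$$
All entries of $\beta$ and $\gamma$ have modulus at most $2\Gamma$, and the first $2\nu$ entries are nonnegative. Partition $\Delta B$ and $\Delta C$ into three blocks as above. Then the last $K$ entries of $\beta$ and $\gamma$ are
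$$
f(x)+\Delta B_3,\qquad g(y)+\Delta C_3^\top,\qquad\text{where }
x=\tfrac12\mathbf 1+L\,\Delta B_1,\quad y=\tfrac12\mathbf 1+L\,\Delta C_2^\top. \tag{7.1}
$$
If the perturbed system is passive, then for every $k$
$$
0\le a_k\operatorname{Re}H(\mathrm ia_k)
=a_k(1+\Delta D)+\sum_l\beta_l\gamma_l\frac{a_ka_l}{a_k^2+a_l^2}
\le\frac{\beta_k\gamma_k}2+\frac{2+4n\Gamma^2}{\tau},
$$
and hence
$$
\beta_k\gamma_k\ge-\tfrac1{100}. \tag{7.2}
$$
The unperturbed system has a residue equal to $-\frac14$, so it is not passive.

*Satisfiable formulas.* In (7.1) take for $x=y$ a satisfying assignment, and let all other blocks of the perturbation vanish. The perturbation has norm at most $\sqrt\nu/L\le2^{-n}/20$. All residues are nonnegative, so the perturbed system is strictly passive.

*Unsatisfiable formulas.* Suppose that some perturbation of norm at most $\frac1{10}$ gave a passive system. By (7.1) and (7.2), its $x$ and $y$ would satisfy the hypothesis of Lemma 7.1, which is impossible.

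The optimal value is therefore at most $2^{-n}/20$ in the first case and at least $\frac1{10}$ in the second, whether or not $D$ may vary. An approximation within a factor $2^n$ would distinguish the two cases. ∎
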